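\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Jl}{\mathcal J_\lambda}
\newcommand{\Js}{J^\star}
\newcommand{\JF}{J^{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\cY}{\mathcal Y}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Can an Almost Sufficient Representation Lose?\\
The Sharp Modulus of Information Bottleneck Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

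\begin{document}
\maketitle

\begin{abstract}
Replacing the input $X$ of an information bottleneck (IB) problem by a sufficient representation $F(X)$ costs nothing at any budget. For $K$ labels and a sufficiency deficit $\eps=I(X;Y\mid F(X))$, Tavakoli and Bose placed the largest loss over all budgets between $\eps$ and $O(\sqrt\eps\log(K/\eps))$. We show that its worst-case value is, up to universal constant factors,
\[
\eps\log^2(1/\eps)+\sqrt\eps\,\log(1+K\sqrt\eps)
\qquad\text{for all }K\ge2,\ 0<\eps\le1 .
\]
We also find the leading constant at both ends of the range of alphabets. As $\eps\to0$, the worst-case loss is $(\frac12+o(1))\,\eps\log^2(1/\eps)$ if $K=o(\log^2(1/\eps))$, and $(1+o(1))\sqrt{\eps/2}\,\log(K\sqrt\eps)$ if $K\sqrt\eps\to\infty$. For a fixed label set the loss is therefore nearly linear in the deficit, but no linear bound holds, even for binary labels at one fixed budget. The same formulas give the largest distance between the two relevance--rate curves.
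\end{abstract}

\section{Introduction}\label{sec:intro}
The IB \cite{tishby99} encodes an input $X$ into a variable $T$ so as to minimize $H(Y|T)+\lambda I(X;T)$, where $Y$ is a label with $K$ values. Tavakoli and Bose \cite{tb26} study encoders that first compute a representation $U=F(X)$, the same for every budget $\lambda$, and then compress $U$. The resulting increase in the optimal value is the \emph{separation gap} $\Delta_F(\lambda)$. Their uniform stability theorem and its converse \cite[Theorem~3, Proposition~4]{tb26} compare it with the \emph{sufficiency deficit} $\eps_F=I(X;Y\mid U)$:
\begin{equation}
\eps_F\le\sup_\lambda\Delta_F(\lambda)\le\Phi(\eps_F),\qquad
\Phi(\eps)=\sqrt{\eps/2}\,\log(K-1)+\hb\big(\sqrt{\eps/2}\big).
\label{eq:old}
\end{equation}
Here $\hb$ is binary entropy, and $\Phi$ is set to $\log K$ once $\sqrt{\eps/2}>1-1/K$. The two sides differ by more than a square root. This paper closes that gap.

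\paragraph{The clue from ties.}
Suppose two very different compressors of $U$ are equally good. An encoder that sees $X$ can use a weak hint, absent from $U$, to choose between them. A hint of strength $\delta$ adds only about $\delta^2$ to the deficit, while following it improves prediction by order $\delta$. Following the hint also costs rate. The size of the gap is decided by this cost and by how different two optimal compressors can be.

\paragraph{The sharp modulus.}
Let $\omega_K(\eps)$ be the supremum of the gap over all budgets and all instances with $K$ labels and $\eps_F\le\eps$. Theorem~\ref{thm:main} shows that
\begin{equation}
\omega_K(\eps)\asymp\Psi_K(\eps):=\eps\log^2(1/\eps)+\sqrt\eps\,\log(1+K\sqrt\eps),
\label{eq:new}
\end{equation}
with universal constants. For small $\eps$ there are three regimes. The modulus has order $\eps\log^2(1/\eps)$ for $K\le\log^2(1/\eps)$, order $K\eps$ from there to $K=\eps^{-1/2}$, and order $\sqrt\eps\log(1+K\sqrt\eps)$ beyond. A loss of order $\sqrt\eps$ thus requires on the order of $\eps^{-1/2}$ labels.

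\paragraph{Questions and contributions.}
\textbf{(Q1) Amplification:} by how much can the gap exceed the deficit? \textbf{(Q2) Stability:} what is the best guarantee that holds at every budget?
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Lower bounds (Q1).} Two explicit finite examples produce the two terms of \eqref{eq:new} (Section~\ref{sec:examples}).
\item \textbf{Matching upper bounds (Q2).} We prove exponential moment bounds for the log-likelihood ratios of an optimal encoder, and deduce two explicit bounds on the gap for arbitrary input spaces. They match the examples in order everywhere, and in leading constant for small and for large alphabets (Section~\ref{sec:theory}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Known bounds on the worst-case loss along the IB path when $X$ is replaced by $U$.}
\label{tab:position}
\begin{tabular}{@{}llll@{}}\toprule
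Work & Hypothesis & Upper bound & Lower bound\\\midrule
Exact reduction \cite{ht07,armstrong26} & $\eps_F=0$ & $0$ & $0$\\
Hirche--Winter \cite{hw20} & posteriors within $\eta$ in TV & $O(\eta\log(K/\eta))$ & --\\
Tavakoli--Bose \cite{tb26} & $\eps_F=\eps$ & $O(\sqrt\eps\log(K/\eps))$ & $\eps$\\\midrule
\textbf{This paper} & $\eps_F\le\eps\le1$, any $K$ & $O(\Psi_K(\eps))$ & matching\\
 & $K$ fixed, $\eps\to0$ & $(\frac12+o(1))\eps\log^2(1/\eps)$ & matching\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem formulation and related work}\label{sec:prelim}
We use natural logarithms. An \emph{instance} consists of a standard Borel input $X$, a label $Y$ in a set $\cY$ of size $K\ge2$, and a measurable representation $U=F(X)$. For $\lambda>0$ and a channel $Y-X-T$, put $\Jl=H(Y|T)+\lambda I(X;T)$. Following \cite{tb26}, let $\Js(\lambda)$ be the infimum of $\Jl$ over all channels, and $\JF(\lambda)$ the infimum over \emph{compressors}, the channels that depend on $X$ through $U$ alone. For a compressor, $I(X;T)=I(U;T)$.

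\begin{definition}[Separation modulus]
With $\Delta_F(\lambda)=\JF(\lambda)-\Js(\lambda)$ and $\eps_F=H(Y|U)-H(Y|X)$, let
\[
\omega_K(\eps)=\sup\{\Delta_F(\lambda):\ \lambda>0,\ |\cY|=K,\ \eps_F\le\eps\}.
\]
\end{definition}

Labels may have probability zero, so $\omega_K(\eps)$ is nondecreasing in $K$ as well as in $\eps$. For $\lambda\ge1$, data processing shows that a constant $T$ is optimal, and the gap vanishes. Moreover,
\begin{equation}
\min\{\eps,\log2\}\le\omega_K(\eps)\le\log K .
\label{eq:trivial}
\end{equation}
For the left side, take binary $X,Y$ with $I(X;Y)=\min\{\eps,\log2\}$, a constant $F$, and $\lambda\downarrow0$.

\paragraph{Notation and standard inequalities.}
Write $p_x=P_{Y|X=x}$, $\pi_u=P_{Y|U=u}$, $q_t=P_{Y|T=t}$ and $\kappa_x=\KL(p_x\|\pi_{F(x)})$, so that $\E\kappa_X=\eps_F$. Functions act on vectors in $\R^\cY$ coordinatewise. We put $\ip pf=\sum_yp(y)f(y)$ and, for a law $p$, $\|f\|_p^2=\ip p{f^2}$. Also $z^\pm=\max\{\pm z,0\}$, and we often use $z^+\le e^z$ and $(z^+)^2\le e^z$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

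We use Pinsker's inequality $2\TV^2\le\KL$, the bound $\sum_y(\sqrt{p(y)}-\sqrt{\pi(y)})^2\le\KL(p\|\pi)$, and the Gibbs inequality
\begin{equation}
\E_P\phi-\KL(P\|Q)\le\log\E_Qe^{\phi}.
\label{eq:gibbs}
\end{equation}
The following consequence is standard \cite[Chapters 2 and 4]{blm13}.

\begin{lemma}[Bernstein transport bound]\label{lem:bern}
If $|f|\le b$ and $\kappa=\KL(p\|\pi)<\infty$, then $|\ip{p-\pi}f|\le\sqrt{2\kappa}\,\|f\|_\pi+\frac23b\kappa$.
\end{lemma}
\begin{proof}
Let $c=2b/3$. Bernstein's inequality bounds $\log\E_\pi e^{s(f-\E_\pi f)}$ by $s^2\|f\|_\pi^2/(2(1-cs))$ for $0<s<1/c$. With $1/s=c+\theta$, \eqref{eq:gibbs} gives $\ip{p-\pi}f\le(c+\theta)\kappa+\|f\|_\pi^2/(2\theta)$. Optimize over $\theta>0$, and repeat for $-f$.
\end{proof}

\paragraph{Related work.}
\emph{Exact sufficiency:} Harremo\"es and Tishby \cite{ht07} observed that a sufficient statistic preserves the IB curve. Armstrong \cite{armstrong26} proved this on standard Borel spaces, using the fact that averaging an encoder over the fibers of $F$ saves exactly $I(X;T|U)$ in rate.

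\emph{Approximate sufficiency:} Hirche and Winter \cite{hw20}, and then Tavakoli and Bose \cite{tb26}, combine this averaging with continuity of entropy (Table~\ref{tab:position}). Inserting the Reeb--Wolf inequality \cite{rw15} into the coupling of \cite{tb26} improves $\Phi$ to $O(\sqrt\eps\log K)$, which still has the square root. We keep the averaged encoder, but we use both the rate saving and the optimality of the encoder being averaged.

\emph{Tools:} Lemma~\ref{lem:kkt} is the classical optimality condition of rate--distortion theory \cite{berger71}, for the IB viewed as a problem with KL distortion \cite{ht07}. We prove it by the convex geometry used for mixture likelihoods \cite{lindsay83}. It is a strong data-processing inequality in dual form; compare \cite{agkn13}. We exploit it by the method of mixtures \cite{robbins70}. For empirical distributions of multinomial samples, bounds like Lemma~\ref{lem:mix}(ii) appear in \cite{agrawal20,gr21}.

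\section{Noisy pointers: the examples that set the scale}\label{sec:examples}
In both examples $U=(V_+,V_-)$ has two halves, $S$ is an independent uniform sign, $X=(U,S)$ and $F(X)=U$. Multiply $S$ by independent random signs of means $\delta,\rho\in[0,1]$ to obtain $S'$ and $\hat S$, respectively. The label is read from the half $S'$, and our encoder transmits the half $\hat S$. Note that $\Pr(\hat S\ne S')=(1-\delta\rho)/2$.

Put $d(\delta)=\log2-\hb(\frac{1+\delta}2)$. Then $d(\delta)\le\delta^2$, $d(\delta)\sim\delta^2/2$ as $\delta\to0$, and
\begin{equation}
\max_{0\le\rho\le1}\{z\rho-d(\rho)\}=\log\cosh z\qquad(z\ge0).
\label{eq:cosh}
\end{equation}

\begin{example}[Two bits that rarely disagree]\label{ex:bits}
Let $V_+$ be a uniform bit, and let $V_-$ be $V_+$ flipped independently with probability $w\in(0,1)$. The label is $Y=V_{S'}$.
\end{example}

\begin{proposition}[Binary labels]\label{prop:bits}
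In Example~\ref{ex:bits}, $\eps_F=w\,d(\delta)$ and
\[
\Delta_F(\tfrac12)\ge\frac w2\log\cosh\Big(\delta\log\frac1w\Big)-\frac{w^2}2 .
\]
\end{proposition}
\begin{proof}
We have $H(Y|U)=w\log2$ and $H(Y|X)=w\hb(\frac{1+\delta}2)$, which gives $\eps_F$. For a compressor, $S'$ is uniform and independent of $(U,T)$. Hence
\[
H(Y|T)\ge H(Y|T,S')=\tfrac12\big[H(V_+|T)+H(V_-|T)\big]\ge\tfrac12H(U|T),
\]
and $\JF(\frac12)\ge\frac12H(U)=\frac12(\log2+\hb(w))$.

The encoder $T=V_{\hat S}$ has $I(X;T)=(1-w)\log2+w\,d(\rho)$ and $\Pr(T\ne Y)=\frac w2(1-\delta\rho)$. Since $\hb$ is concave and $\hb'(w/2)\ge\log(1/w)$,
\[
H(Y|T)\le\hb\big(\tfrac w2(1-\delta\rho)\big)\le\hb(\tfrac w2)-\tfrac w2\delta\rho\log\tfrac1w .
\]
Subtracting gives
\[
\Delta_F(\tfrac12)\ge\tfrac w2\big[\rho\delta\log\tfrac1w-d(\rho)\big]
+\big[\tfrac12\hb(w)+\tfrac w2\log2-\hb(\tfrac w2)\big].
\]
The last bracket equals $-\frac12(1-w)\log(1-w)+(1-\frac w2)\log(1-\frac w2)$, which is at least $\frac12w(1-w)-\frac w2=-\frac{w^2}2$. Now apply \eqref{eq:cosh}.
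\end{proof}

\begin{example}[Two tables]\label{ex:tables}
Let $V_\pm=(V_{\pm,1},\dots,V_{\pm,k})$, with all $2k$ entries independent and uniform on $\{1,\dots,m\}$. Let $Z$ be an independent uniform index in $\{1,\dots,k\}$. The label $Y=(S',Z,V_{S',Z})$ takes $2km$ values.
\end{example}

\begin{proposition}[Many labels]\label{prop:tables}
In Example~\ref{ex:tables}, $\eps_F=d(\delta)$ and
\[
\Delta_F\Big(\frac1{2k}\Big)\ge\frac1{2k}\log\cosh(k\delta\log m).
\]
\end{proposition}
\begin{proof}
Here $H(Y|U)=\log(2k)$ and $H(Y|X)=\log k+\hb(\frac{1+\delta}2)$. For a compressor, $(S',Z)$ is uniform and independent of $(U,T)$, so
\[
H(Y|T)=\log(2k)+\frac1{2k}\sum_{s,i}H(V_{s,i}|T)\ge\log(2k)+\frac1{2k}H(U|T).
\]
Thus $\JF(\frac1{2k})\ge\log(2k)+\log m$. The encoder $T=(\hat S,V_{\hat S})$ has $I(X;T)=d(\rho)+k\log m$ and $H(Y|T)\le\log(2k)+\frac{1-\delta\rho}2\log m$. The gap is therefore at least $\frac1{2k}[\rho k\delta\log m-d(\rho)]$, and \eqref{eq:cosh} applies.
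\end{proof}

\section{Stability theory: the posteriors of an optimal encoder}\label{sec:theory}
Fix $0<\eps\le1$ and $0<\lambda<1$, and put
\[
B=\log(K/\eps).
\]

\begin{definition}[Regular instance]
An instance is \emph{regular} if $\eps_F\le\eps$, the input takes finitely many values, each with positive probability, and $p_x(y)\ge e^{-B}$ for all $x,y$.
\end{definition}

By averaging, the coordinates of $\pi_u$ and $q_t$ in a regular instance are also at least $e^{-B}$.

\begin{lemma}[Regularization]\label{lem:reg}
If $\Delta_F(\lambda)\le D$ for all regular instances, then $\Delta_F(\lambda)\le D+(B+1)\eps$ for all instances with $\eps_F\le\eps$.
\end{lemma}
\begin{proof}
\emph{Step 1 (smoothing).} With probability $\eps$, independently of everything else, replace $Y$ by a uniform label. Every posterior $q$ becomes $\tilde q=(1-\eps)q+\eps/K\ge e^{-B}$, and
\[
H(q)\le H(\tilde q)\le H(q)+\hb(\eps)+\eps\log K\le H(q)+(B+1)\eps .
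\]
So the gap decreases by at most $(B+1)\eps$. By joint convexity of $\KL$, the new deficit is at most $(1-\eps)\eps<\eps$. It remains to bound the gap of the smoothed instance by $D$.

\emph{Step 2 (quantization).} Partition the simplex into finitely many Borel cells of $\ell_1$-diameter at most $1/n$. Let $U_n$ be the cell of $\pi_U$, and let $X_n$ consist of $U_n$ and the cell of $p_X$. Then $P_{Y|U_n}$ is within $1/n$ of $\pi_U$, and $P_{Y|X_n}$ is within $1/n$ of $p_X$. Uniform continuity of entropy gives $I(X_n;Y|U_n)\to I(X;Y|U)<\eps$. Hence the instance with input $X_n$ and representation $U_n$ is regular for large $n$.

Every compressor of $U_n$ is a compressor of $U$. Given a channel $T$ from $X$, generate $T_n$ from $X_n$ by $P_{T|X_n}$. Then $I(X_n;T_n)\le I(X;T)$, and
\[
H(Y|T_n)\le\E\ip{P_{Y|X_n}}{-\log q_T}\le H(Y|T)+B/n ,
\]
because $0\le-\log q_T\le B$. The smoothed gap is thus at most $D+B/n$. Let $n\to\infty$.
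\end{proof}

Lemmas~\ref{lem:kkt}--\ref{lem:avg} concern a regular instance.

\begin{lemma}[Optimality condition]\label{lem:kkt}
There is a channel with finitely many outputs that attains $\Js(\lambda)$ and satisfies, for every output $t$ and every $r\in(0,\infty)^\cY$,
\begin{equation}
\E\Big[\exp\Big(\frac1\lambda\ip{p_X}{\log(r/q_t)}\Big)\,\Big|\,T=t\Big]\le\Big(\sum_yr(y)\Big)^{1/\lambda}.
\label{eq:kkt}
\end{equation}
\end{lemma}
\begin{proof}
For a law $r$ on $\cY$ put $a_x(r)=\prod_yr(y)^{p_x(y)/\lambda}$. This is continuous in $r$, so the convex hull $\mathcal A$ of the vectors $a(r)=(a_x(r))_x$ is compact. Let $z$ maximize $\E\log z_X$ over $\mathcal A$. Its coordinates are positive, and it is a finite convex combination $z=\sum_t\nu_ta(r_t)$ with all $\nu_t>0$.

For any channel, apply \eqref{eq:gibbs} with $P=P_{T|X=x}$, $Q=P_T$ and $\phi(t)=\log a_x(q_t)$, and average over $x$. Since $\E\,a(q_T)\in\mathcal A$, we obtain
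\begin{equation}
\Jl\ge-\lambda\,\E\log z_X .
\label{eq:dual}
\end{equation}
Differentiating along the segment from $z$ to $a(r)$ gives $\E[a_X(r)/z_X]\le1$ for every law $r$. The $\nu$-average of these expectations at $r=r_t$ is $1$, so each of them equals $1$. The channel $P(t|x)=\nu_ta_x(r_t)/z_x$ therefore has output law $\nu$, and
\[
\E[-\log r_T(Y)]+\lambda I(X;T)=-\lambda\,\E\log z_X .
\]
The left side is $\Jl+\E\,\KL(q_T\|r_T)$. By \eqref{eq:dual}, the channel is optimal and $r_t=q_t$.

Finally, $P(x|t)=P(x)a_x(q_t)/z_x$. For a law $r$, the left side of \eqref{eq:kkt} is thus $\E[a_X(r)/z_X]\le1$. General $r$ follows by scaling.
\end{proof}

From now on $T$ is the output of this channel. If $1/\lambda$ is an integer, the empirical distribution of $1/\lambda$ samples from $q_t$ satisfies \eqref{eq:kkt} with equality. We next show that $p_X$ concentrates around $q_T$ much as such an empirical distribution would. Define
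\[
g_{x,t}=\log(p_x/q_t),\qquad h_{u,t}=\log(\pi_u/q_t),\qquad g=g_{X,T},\qquad h=h_{U,T}.
\]
All coordinates of these vectors lie in $[-B,B]$.

\begin{lemma}[Moment bounds]\label{lem:mix}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $\E\ip{p_X}{e^{g}}\le1+\lambda K$.
\item $\E\exp\big(\KL(p_X\|q_T)/(2\lambda)\big)\le e^{2K}$.
\item For every real $j>1$, $\E\exp\big(\ip{p_X}{(g-j)^+}/\lambda\big)\le(1-e^{1-j})^{-K}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $T=t$ throughout, and write $q=q_t$ and $p=p_X$. Then $\E p=q$.

(i) In \eqref{eq:kkt}, let $r$ be $q$ with its $y$th coordinate multiplied by $e^s$. This gives
\[
\log\E e^{sp(y)/\lambda}\le\lambda^{-1}\log\big(1-q(y)+q(y)e^s\big)\qquad(s\in\R),
\]
with equality at $s=0$. Comparing second derivatives there yields $\operatorname{Var}p(y)\le\lambda q(y)$. Hence $\E\sum_yp(y)^2/q(y)\le1+\lambda K$.

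(ii) Let $n=\lfloor1/(2\lambda)\rfloor$. For a word $\sigma\in\cY^n$ with letter counts $n_y$, let $r_\sigma(y)=(n_y+1)/(n+K)$ be Laplace's estimate. For fixed $p$ and $\sigma\sim p^{\otimes n}$, the binomial formula gives $\E_\sigma[1/(n_y+1)]\le1/((n+1)p(y))$. So
\[
\E_{\sigma\sim p^{\otimes n}}\KL(p\|r_\sigma)\le\E_{\sigma\sim p^{\otimes n}}\sum_y\frac{p(y)^2}{r_\sigma(y)}-1\le\frac{K-1}{n+1}\le2\lambda K .
\]
Since $\ip p{\log(r_\sigma/q)}=\KL(p\|q)-\KL(p\|r_\sigma)$, inequality \eqref{eq:gibbs} gives
\[
\log\E_{\sigma\sim q^{\otimes n}}\exp\Big(\frac1\lambda\ip p{\log(r_\sigma/q)}\Big)
\ge\Big(\frac1\lambda-n\Big)\KL(p\|q)-2K\ge\frac{\KL(p\|q)}{2\lambda}-2K .
\]
Exponentiate and average over $X$. The law $q^{\otimes n}$ does not depend on $X$, so by \eqref{eq:kkt} the left side then has mean at most $1$.

(iii) Let $b=e^{1-j}<1$, and let $(\zeta_y)_y$ be independent standard exponential variables, independent of $X$. Put $N_y=p(y)/\lambda$. Inequality \eqref{eq:kkt} with $r=q+\lambda b\zeta$ gives
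\[
\E_X\prod_y\Big(1+\frac{\lambda b\zeta_y}{q(y)}\Big)^{N_y}\le\exp\Big(b\sum_y\zeta_y\Big).
\]
The right side has mean $(1-b)^{-K}$. For real $N>0$ we have $\E\zeta_y^N\ge N^N\Pr(\zeta_y\ge N)=(N/e)^N$. Therefore
\[
\E_\zeta\Big(1+\frac{\lambda b\zeta_y}{q(y)}\Big)^{N_y}
\ge\max\Big\{1,\Big(\frac{b\,p(y)}{e\,q(y)}\Big)^{N_y}\Big\}
=\exp\big(N_y(g(y)-j)^+\big).
\]
Multiply over $y$ and exchange the two expectations.
\end{proof}

Part (iii) says that the alphabet contributes only about $Ke^{-j}$ at level $j$. Integrating over levels makes $K$ and $B^2$ enter the next bound additively. Define
\[
M=B+8+2\log(1+B),\qquad \tau_+^2=\lambda(19K+MB),\qquad \tau_-^2=\lambda(8K+4B).
\]

\begin{lemma}[Size of the log-likelihood ratio]\label{lem:tail}
For either sign, $\E\big[\big((\|g^\pm\|_{p_X}-\tau_\pm)^+\big)^2\big]\le(B+2)^2\eps$.
\end{lemma}
\begin{proof}
Put $A_\pm=\|g^\pm\|_{p_X}$ and
\[
\xi_0=\frac{\KL(p_X\|q_T)}{2\lambda}-2K,\qquad
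\xi_j=\frac{\ip{p_X}{(g-j)^+}}\lambda-2Ke^{1-j}\quad(j\ge2).
\]
Each of these satisfies $\E e^{\xi}\le1$, by Lemma~\ref{lem:mix} and because $-\log(1-b)\le2b$ for $0\le b\le1/e$.

Let $\psi(z)=z+e^{-z}-1\ge0$, so that $\ip{p_X}{\psi(g)}=\KL(p_X\|q_T)$. Since $(z^-)^2\le2\psi(z)$, we have $A_-^2/\lambda\le4\xi_0+8K$.

For the positive part, $\psi(z)\ge z-1$, and $\psi(z)\ge z^2/(2+z)\ge z^2/4$ on $[0,2]$. Hence $(z^+)^2\le4\psi(z)+((z-2)^+)^2$. With $j_0=2+\log(1+B)$, it follows that for $z\le B$,
\[
(z^+)^2\le4\psi(z)+2\int_2^{j_0}(z-j)^+\,dj+B(z-j_0)^+ .
\]
Apply this to each coordinate of $g$ and average with respect to $p_X$:
\[
\frac{A_+^2}\lambda\le8\xi_0+2\int_2^{j_0}\xi_j\,dj+B\xi_{j_0}+\Big(16+\frac4e+\frac2e\Big)K .
\]
The weights on the $\xi$'s add up to $M$, and $16+6/e<19$. By convexity of the exponential,
\[
\E\exp\frac{A_+^2/\lambda-19K}M\le1,\qquad\text{and likewise}\qquad
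\E\exp\frac{A_-^2/\lambda-8K}4\le1 .
\]
Using $z^+\le e^z$, we get $\E(A_+^2-\tau_+^2)^+\le\lambda Me^{-B}$ and $\E(A_-^2-\tau_-^2)^+\le4\lambda e^{-B}$. Both are at most $(B+2)^2\eps$, since $\lambda<1$, $e^{-B}\le\eps/2$ and $4\le M\le3B+8$. Finally, $((A-\tau)^+)^2\le(A^2-\tau^2)^+$ for $A,\tau\ge0$.
\end{proof}

\begin{lemma}[Transfer to the representation]\label{lem:transfer}
Let $\gamma(z)=z^-$, or $\gamma(z)=(z-L)^+$ with $L\ge0$. Then
\[
\|\gamma(h)\|_{\pi_U}\le\|\gamma(g)\|_{p_X}+(B+2)\sqrt{\kappa_X}.
\]
\end{lemma}
\begin{proof}
The function $\gamma$ is $1$-Lipschitz and vanishes at $0$. For $q\in[e^{-B},1]$, the map $s\mapsto s\,\gamma(\log(s^2/q))$ has derivative $\gamma+2\gamma'$ almost everywhere, so it is $(B+2)$-Lipschitz on $[e^{-B/2},1]$. Compare its values at $\sqrt{\pi_U(y)}$ and $\sqrt{p_X(y)}$, with $q=q_T(y)$. The claim follows from the Euclidean triangle inequality and $\sum_y(\sqrt{p_X(y)}-\sqrt{\pi_U(y)})^2\le\kappa_X$.
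\end{proof}

The next lemma is the step that removes the square root.

\begin{lemma}[Averaging with the rate saving]\label{lem:avg}
Let $f_{u,t}\in\R^\cY$ be vectors such that each $f_{u,t}(y)$ lies between $0$ and $h_{u,t}(y)$. Suppose that
\[
\|f_{u,t}-f_{u,t'}\|_{\pi_u}\le W\quad\text{for all }u,t,t',
\qquad \big(\E\|h-f_{U,T}\|_{\pi_U}^2\big)^{1/2}\le\eta .
\]
Then
\[
\Delta_F(\lambda)\le\frac{\eps W^2}{4\lambda}+\eta\sqrt{2\eps}+2B\eps .
\]
If $0\le f_{u,t}\le L$ for all $u,t$, the first term may be replaced by $L\sqrt{\eps/2}$.
\end{lemma}
\begin{proof}
For an array $f=(f_{u,t})$ put $\Gamma(f)=\E\ip{\pi_U-p_X}{f_{U,T}}$. Generate $T'$ from $U$ by the averaged channel $P_{T|U}$. Then $I(U;T')=I(X;T)-I(X;T|U)$, and
\[
H(Y|T')\le\E\ip{\pi_U}{-\log q_T},\qquad H(Y|T)=\E\ip{p_X}{-\log q_T}.
\]
Since $\E[p_X|U]=\pi_U$, we have $\E\ip{\pi_U-p_X}{\log\pi_U}=0$. As $T$ is optimal,
\begin{equation}
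\Delta_F(\lambda)\le\Gamma(h-f)+\Gamma(f)-\lambda I(X;T|U).
\label{eq:split}
\end{equation}
Both $|f|$ and $|h-f|$ are at most $B$. Lemma~\ref{lem:bern} and Cauchy--Schwarz give $\Gamma(h-f)\le\eta\sqrt{2\eps}+\frac23B\eps$.

For $u=F(x)$ let $\phi_x(t)=\ip{\pi_u-p_x}{f_{u,t}}$ and $v_x=\TV(P_{T|X=x},P_{T|U=u})$. For each fixed $t$ we have $\E[\phi_X(t)|U]=0$, so
\[
\Gamma(f)=\E\sum_t\big(P(t|X)-P(t|U)\big)\phi_X(t)
\le\E\Big[v_X\max_{t,t'}\big(\phi_X(t)-\phi_X(t')\big)\Big].
\]
Lemma~\ref{lem:bern}, applied to $f_{u,t}-f_{u,t'}$, bounds the maximum by $W\sqrt{2\kappa_X}+\frac43B\kappa_X$. Also $v_X\le1$ and
\[
v_XW\sqrt{2\kappa_X}\le2\lambda v_X^2+\frac{W^2\kappa_X}{4\lambda}.
\]
Pinsker's inequality gives $2\E v_X^2\le I(X;T|U)$. Hence
\[
\Gamma(f)\le\lambda I(X;T|U)+\frac{\eps W^2}{4\lambda}+\frac43B\eps ,
\]
and \eqref{eq:split} proves the first claim. If $0\le f\le L$, use instead $\Gamma(f)\le L\,\E\,\TV(p_X,\pi_U)\le L\sqrt{\eps/2}$.
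\end{proof}

\subsection{Uniform bounds and their sharpness}

\begin{theorem}[Explicit uniform stability]\label{thm:upper}
Let $K\ge2$ and $0<\eps\le1$, and put $B=\log(K/\eps)$ and $\ell=\log(1+K\sqrt\eps)$. Every instance with $\eps_F\le\eps$ satisfies, for all $\lambda>0$,
\begin{align}
\Delta_F(\lambda)&\le\frac\eps2\Big(B+10\sqrt{K+B}\Big)^2,\label{eq:upA}\\
\Delta_F(\lambda)&\le\sqrt{\eps/2}\,\big(\ell+\log(1+\ell)+6\big)+5(B+1)\eps .\label{eq:upB}
\end{align}
\end{theorem}
\begin{proof}
We may assume $\lambda<1$. In each step we treat a regular instance and then add the term $(B+1)\eps$ from Lemma~\ref{lem:reg}.

\emph{Step 1 (truncation in norm).} Put $f_{u,t}=\theta^+_{u,t}h_{u,t}^+-\theta^-_{u,t}h_{u,t}^-$, where
\[
\theta^\pm_{u,t}=\min\big\{1,\ \tau_\pm/\|h^\pm_{u,t}\|_{\pi_u}\big\},
\]
read as $1$ when the norm vanishes. Two nonnegative vectors of norm at most $\tau$ are at distance at most $\sqrt2\,\tau$. So Lemma~\ref{lem:avg} applies with $W=\sqrt2(\tau_++\tau_-)$. By Lemma~\ref{lem:transfer},
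\[
\|h-f_{U,T}\|_{\pi_U}\le\sum_\pm\big(\|h^\pm\|_{\pi_U}-\tau_\pm\big)^+
\le\sum_\pm\big(\|g^\pm\|_{p_X}-\tau_\pm\big)^++2(B+2)\sqrt{\kappa_X}.
\]
Lemma~\ref{lem:tail} and Minkowski's inequality allow $\eta=4(B+2)\sqrt\eps$. Since $4\sqrt2(B+2)+2B+(B+1)\le9B+13$, every instance satisfies
\[
\Delta_F(\lambda)\le\frac\eps2\Big(\sqrt{19K+MB}+\sqrt{8K+4B}\Big)^2+(9B+13)\eps .
\]
From $\log(1+B)\le\sqrt B$ we get $MB\le(B+\sqrt B)^2+7B$. The sum of the two square roots is therefore at most
\[
B+(1+\sqrt{19}+\sqrt8)\sqrt{K+B}\le B+9\sqrt{K+B}.
\]
Replacing $9$ by $10$ increases the first term of the bound by at least $\frac{19}2(K+B)\eps\ge(9B+13)\eps$. This proves \eqref{eq:upA}.

\emph{Step 2 (truncation in height).} Put $L=\log(1+\lambda K)$ and $f_{u,t}=\min\{h_{u,t}^+,L\}$. We can take $W=L$, and $h-f=(h-L)^+-h^-$. By Lemma~\ref{lem:mix}(i),
\[
\E\|(g-L)^+\|_{p_X}^2\le e^{-L}\,\E\ip{p_X}{e^g}\le1 .
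\]
Also $\|h^-\|_{\pi_U}^2\le\ip{\pi_U}{e^{-h}}=1$. Lemma~\ref{lem:transfer} thus allows $\eta=2+(B+2)\sqrt\eps$. Let $a=K\sqrt\eps$, and note that $\lambda=(e^L-1)/K$. The two forms of Lemma~\ref{lem:avg} give, for every instance,
\[
\Delta_F(\lambda)\le\sqrt{\eps/2}\,(\mu+4)+5(B+1)\eps,\qquad
\mu=\min\Big\{L,\ \frac{aL^2}{2(e^L-1)}\Big\}.
\]
It remains to check that $\mu\le\ell+\log(1+\ell)+2$, and we may suppose $\mu\ge2$. The function $z^2/(e^z-1)$ decreases on $[2,\infty)$ and $\mu\le L$, so $\mu\le a\mu^2/(2(e^\mu-1))$. Hence
\[
e^\mu\le1+a\mu/2\le(1+a)\mu/2,\qquad\text{that is,}\qquad\mu\le\ell+\log(\mu/2).
\]
This gives first $\mu\le2\ell$ and then $\mu\le\ell+\log\ell$, which proves \eqref{eq:upB}.
\end{proof}

\begin{theorem}[Sharp separation modulus]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item There are universal constants $c,C>0$ such that, for all $K\ge2$ and $0<\eps\le1$,
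\[
c\,\Psi_K(\eps)\le\omega_K(\eps)\le C\,\Psi_K(\eps),\qquad
\Psi_K(\eps)=\eps\log^2(1/\eps)+\sqrt\eps\,\log(1+K\sqrt\eps).
\]
For $\eps\ge1$, $\omega_K(\eps)\asymp\log K$.
\item If $\eps\to0$ and $2\le K=o(\log^2(1/\eps))$, in particular if $K$ is fixed, then
\[
\omega_K(\eps)=\big(\tfrac12+o(1)\big)\,\eps\log^2(1/\eps).
\]
The lower bound is achieved with binary labels and $\lambda=\frac12$.
\item If $\eps\to0$ and $K\sqrt\eps\to\infty$, then
\[
\omega_K(\eps)=(1+o(1))\sqrt{\eps/2}\,\log(K\sqrt\eps).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Lambda=\log(1/\eps)$, $a=K\sqrt\eps$ and $\ell=\log(1+a)$. Since $B=\log a+\frac32\Lambda$,
\begin{equation}
(B+1)\eps\le\sqrt\eps\,\big(\sqrt\eps\,\ell+3\big).
\label{eq:rem}
\end{equation}

\emph{Step 1 (part (ii)).} Here $B\sim\Lambda$ and $\sqrt{K+B}=o(\Lambda)$, so \eqref{eq:upA} is the required upper bound. In Proposition~\ref{prop:bits} take $\delta=\Lambda^{-2}$ and $w=\eps/d(\delta)\sim2\eps\Lambda^4$. Then $\eps_F=\eps$, $\log(1/w)\sim\Lambda$ and $\delta\log(1/w)\to0$. The gap is at least
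\[
(1+o(1))\frac{w\delta^2\Lambda^2}4-O(\eps^2\Lambda^8)=\big(\tfrac12+o(1)\big)\eps\Lambda^2 .
\]

\emph{Step 2 (part (iii)).} The upper bound follows from \eqref{eq:upB} and \eqref{eq:rem}. In Proposition~\ref{prop:tables} choose $\delta$ with $d(\delta)=\eps$, so that $\delta\sim\sqrt{2\eps}$. Take $k=\lceil1/\delta\rceil$ and $m=\lfloor K/(2k)\rfloor\sim a/\sqrt2$. As $\log\cosh z\ge z-\log2$, the gap is at least $\frac\delta2\log(m/2)\sim\sqrt{\eps/2}\,\log a$.

\emph{Step 3 (upper bound in (i)).} If $a\le1$, then $K\eps\asymp\sqrt\eps\,\ell$, and \eqref{eq:upA} gives
\[
\omega_K(\eps)\lesssim\eps(B^2+K)\lesssim\eps(\Lambda^2+K)\asymp\Psi_K(\eps).
\]
If $a>1$, then $\ell>\log2$, and \eqref{eq:upB} and \eqref{eq:rem} give $\omega_K(\eps)\lesssim\sqrt\eps\,\ell$.

\emph{Step 4 (lower bound in (i)).} Step~1 gives $\omega_K(\eps)\ge\omega_2(\eps)\gtrsim\eps\Lambda^2$ for $\eps$ below a universal threshold. Above that threshold the same bound follows from \eqref{eq:trivial}. It remains to show $\omega_K(\eps)\gtrsim\sqrt\eps\,\ell$.

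Note that $\sqrt\eps\,\ell\le K\eps$, so \eqref{eq:trivial} settles $K\le3$. For $K\ge4$ use Proposition~\ref{prop:tables} with $\delta=\sqrt\eps$, together with $\log\cosh z\gtrsim\min\{z,z^2\}$.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $a\le8$, take $m=2$ and $k=\lfloor K/4\rfloor$. Then $k\delta\log m\le2$, and the gap is $\gtrsim k\delta^2\gtrsim K\eps$.
\item If $a>8$, take $k=\lceil1/\delta\rceil\le2/\delta$ and $m=\lfloor a/4\rfloor\ge2$. Then $k\delta\log m\ge\log2$, and the gap is $\gtrsim\delta\log m\gtrsim\sqrt\eps\,\ell$.
\end{itemize}
In both cases $2km\le K$ and $d(\delta)\le\eps$, as required. Finally, for $\eps\ge1$ we have $\log K\ge\omega_K(\eps)\ge\omega_K(1)\gtrsim\log K$.
\end{proof}

\subsection{Certificates for the frontier and for quantized inputs}
Let $R^\star(\mathsf r)=\sup\{I(T;Y):I(X;T)\le\mathsf r\}$, and let $R^F(\mathsf r)$ be the same supremum over compressors.

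\begin{corollary}[Frontier certificate]\label{cor:frontier}
For every instance,
\[
\sup_{\mathsf r\ge0}\big[R^\star(\mathsf r)-R^F(\mathsf r)\big]=\sup_{\lambda>0}\Delta_F(\lambda).
\]
Hence Theorems~\ref{thm:upper} and~\ref{thm:main} also describe the largest loss of relevance at a fixed rate.
\end{corollary}
\begin{proof}
Let $(R,J)$ be $(R^\star,\Js)$ or $(R^F,\JF)$. By definition, $H(Y)-J(\lambda)=\sup_{\mathsf r}\{R(\mathsf r)-\lambda\mathsf r\}$. The function $R$ is nondecreasing, and it is concave by time sharing. It is continuous, including at $0$, because $0\le R(\mathsf r)\le\mathsf r$. Concave duality gives $R(\mathsf r)=\inf_{\lambda>0}\{H(Y)-J(\lambda)+\lambda\mathsf r\}$. Neither transform increases the uniform distance, so the two distances are equal.
\end{proof}

\begin{corollary}[One quantizer for all rates]
For finite $X$ and $N\ge2K$, there is a representation $F$ with at most $N$ values such that
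\[
\sup_{\mathsf r\ge0}\big[R^\star(\mathsf r)-R^F(\mathsf r)\big]\le C_K\,N^{-2/(K-1)}\log^2N ,
\]
where $C_K$ depends only on $K$.
\end{corollary}
\begin{proof}
Kartowsky and Tal \cite{kt19} show that, for $N\ge2K$, merging values of $X$ yields an $F$ with at most $N$ values and $\eps_F\le c_KN^{-2/(K-1)}$, where $c_K$ depends only on $K$. Apply Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:frontier}.
\end{proof}
For comparison, the input quantizer of \cite[Corollary~3]{hw20} is guaranteed an error of order $N^{-1/K}\log N$.

\begin{remark}[Required accuracy]
For fixed $K$, Theorem~\ref{thm:main}(ii) shows that the largest deficit guaranteeing a gap of at most $\alpha$ at every budget is $(2+o(1))\,\alpha/\log^2(1/\alpha)$ as $\alpha\to0$. The bound \eqref{eq:old} asks for a deficit of order $\alpha^2/\log^2(1/\alpha)$. The adaptation and pooled-domain certificates of \cite[Corollary~1, Proposition~7]{tb26} apply \eqref{eq:old} to the target or pooled law, so they remain valid with $\omega_K$ in place of $\Phi$.
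\end{remark}

\section{Conclusion}
The worst-case price of fixing a representation before the budget is known has order $\eps\log^2(1/\eps)+\sqrt\eps\log(1+K\sqrt\eps)$, for every alphabet size and every deficit $\eps\le1$. For a fixed label set it is asymptotically $\frac12\eps\log^2(1/\eps)$, and an input of three bits already attains this.

Two matters of constants remain. We have not found the leading constant between the ranges of Theorem~\ref{thm:main}(ii) and (iii), where the order is $K\eps$. The numerical constants in Theorem~\ref{thm:upper} are also not optimized: for $K=10$ and deficits near $10^{-2}$, as estimated in \cite{tb26}, $\Phi$ is still the smaller number, and one should use the minimum of the available bounds.

\end{document}
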